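# A Short Proof of Boundedness for Least Trimmed Squares with Categorical Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Nielsen (2026) show that a chosen subcoefficient of the Least Trimmed Squares (LTS) estimator is bounded in probability, uniformly over a range of trimming levels. Their main theorem assumes good errors with a bounded mean square, diverging outlier errors, and regressors that are i.i.d. within the good and outlying groups and satisfy a hyperplane condition. We prove it from a counting inequality, a lemma on finite sets of vectors, and the Glivenko–Cantelli theorem for half-spaces. No assumption is added, and their condition excluding exact fits is dropped. Their other boundedness theorems, under strip conditions and for data-driven trimming levels, follow from the same tools.

## 1 Introduction

Regressions in applied work commonly include dummies and other categorical covariates. Many regressor vectors then lie on a common hyperplane, and a modest number of outliers can take control of the fit in the orthogonal direction. This affects even the Least Trimmed Squares (LTS) estimator of Rousseeuw (1984), which fits only the best $h$ of the $n$ observations. For such designs, the breakdown point is governed by the largest number of regressors on a hyperplane (Müller, 1995; Mili and Coakley, 1996).

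An asymptotic counterpart is to ask whether the estimator is bounded in probability. Johansen and Nielsen (2019) do so for M-estimators, and Berenguer-Rico and Nielsen (2025) for LTS, by limiting the share of regressors in thin strips around hyperplanes. Hao and Nielsen (2026), henceforth HN, obtain bounds for LTS that are uniform in $h$ and concern a subcoefficient $R'\beta$. Their Theorem 2 uses a strip condition. Their Theorem 3, which we call the main theorem, needs only a weaker condition on hyperplanes, provided that outlier errors diverge and regressors are i.i.d. within groups.

HN prove the main theorem through ten lemmas. They decompose the law of the good regressors into countably many measures on affine sets, following Rao (1962), and bound projections on these sets. They also establish uniqueness of the estimator, and prove an intermediate boundedness result by a three-way case analysis with data-dependent strip widths.

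We give a proof that needs none of these steps. On a *finite* set of vectors, a hyperplane can always be fitted between a strip and a fixed multiple of that strip. Moreover, any regressor distribution can be replaced by a fixed, finitely supported one, with an error that is small for all strips and hyperplanes at once. These two observations reduce the theorem to a count of small residuals. The only probabilistic result we cite is the Glivenko–Cantelli theorem for half-spaces, on which HN also rely.

Several ingredients are known. Counting small residuals is standard in breakdown theory (Rousseeuw and Leroy, 1987) and underlies HN's Lemma A.3. Our lemma on finite sets combines the span argument of their Proposition 3.3 with the generic normal vector of their Lemma A.11, and its constant is in the spirit of Hoffman (1952). Uniform approximation by finite samples is due to Vapnik and Chervonenkis (1971). The contribution is the two-sided form of the lemma and its use on a fixed approximating set, which makes general regressors as easy to handle as finitely supported ones. HN's work also appears as Chapter 1 of Hao (2026). We have not examined the proofs in that version, and all comparisons refer to the discussion paper.

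Section 2 sets out the estimator. Section 3 states the boundedness results and explains the argument. Section 4 treats data-driven choices of $h$, and Section 5 sums up. Complete proofs are in the appendix.

## 2 The LTS estimator

Let $y_i=x_i'\beta+\sigma\varepsilon_i$ for $i=1,\dots,n$, where $\beta\in\mathbb R^p$ and $\sigma>0$ are fixed. For a set $\zeta$ of $h$ indices, put

$$\hat\sigma_\zeta^2=\min_{\gamma\in\mathbb R^p}\ h^{-1}\sum_{i\in\zeta}(y_i-x_i'\gamma)^2,$$

and let $\hat\beta_\zeta$ be any minimiser. Let $\mathcal M_h$ consist of the $h$-sets with the smallest $\hat\sigma^2_\zeta$. An LTS estimator is any $\hat\beta_\zeta$ with $\zeta\in\mathcal M_h$. Neither $\zeta$ nor $\hat\beta_\zeta$ has to be unique, and the results below cover all choices simultaneously.

## 3 Boundedness of LTS

We first describe the model, and then state results under strip conditions and under hyperplane conditions.

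### 3.1 Data generating processes

For each $n$, a deterministic set $\zeta_\circ$ indexes $h_\circ=\lfloor\lambda_\circ n\rfloor$ 'good' observations, where $0<\lambda_\circ\le1$. The rest are 'outliers'. Regressors and errors may depend on $n$. The smallest value of $h$ considered is $\underline h=\lfloor\underline\lambda n\rfloor$, where $\underline\lambda>0$.

The parameter of interest is $R'\beta$, for a $p\times s$ matrix $R$ with $R'R=I_s$. Write $|\cdot|$ for the Euclidean norm, $\#$ for cardinality, and

$$\Delta=\{\delta\in\mathbb R^p:|\delta|=1,\ R'\delta\neq0\}.$$

Let $\mathcal V_n(\underline h)$ be the set of scaled errors $v=(\hat\beta_\zeta-\beta)/\sigma$ of all LTS estimators with $\underline h\le h\le h_\circ$. With $\sup\varnothing=0$, define

$$T_n(\underline h)=\sup_{v\in\mathcal V_n(\underline h)}|R'v|.$$

Thus $T_n(\underline h)=O_p(1)$ says that $\max_{\underline h\le h\le h_\circ}\max_{\zeta\in\mathcal M_h}|R'\hat\beta_\zeta|=O_p(1)$.

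**Assumption 1.** *The sum $S_n=\sum_{i\in\zeta_\circ}\varepsilon_i^2$ satisfies $S_n/h_\circ=O_p(1)$.*

### 3.2 A strip condition

The concentration of the good regressors near hyperplanes is measured by

$$F^R_{n\zeta_\circ}(a)=\max_{\delta\in\Delta}\ h_\circ^{-1}\,\#\{i\in\zeta_\circ:|x_i'\delta|\le a|R'\delta|\}.$$

**Assumption 2.** *For some $0<\xi<\underline\lambda+\lambda_\circ-1$, the probability $P\{\lambda_\circ F^R_{n\zeta_\circ}(a)>\xi\}$ tends to zero as $a\downarrow0$ and $n\to\infty$ jointly.*

**Theorem 1** (HN, Theorem 2)**.** *Under Assumptions 1 and 2, $T_n(\underline h)=O_p(1)$.*

As HN observe, this contains their Theorem 1, where $R=I_p$, $\underline\lambda=\lambda_\circ$ and the bound $\xi$ is placed on the largest share $F_n(a)$ of the full sample in a strip. Indeed, $\lambda_\circ F^I_{n\zeta_\circ}(a)\le F_n(a)+1/n$, so Assumption 2 holds with a slightly larger $\xi$.

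### 3.3 Hyperplane conditions and the main theorem

The next three assumptions correspond to HN's Assumptions 6, 7(i) and 8.

**Assumption 3.** *The regressors are independent, with law $P_{good}$ for $i\in\zeta_\circ$ and law $P_{out}$ for $i\notin\zeta_\circ$. These laws do not depend on $n$.*

**Assumption 4.** *The outlier errors diverge: $1/\min_{j\notin\zeta_\circ}|\varepsilon_j|=o_p(1)$, where $\min\varnothing=\infty$.*

For $g\in\{good,out\}$, let $p_{g,\delta}=P_g\{x:x'\delta=0\}$.

**Assumption 5.** $\ \sup_{\delta\in\Delta}\{\lambda_\circ p_{good,\delta}-(1-\lambda_\circ)p_{out,\delta}\}<\underline\lambda+\lambda_\circ-1$.

**Theorem 2** (HN, Theorem 3)**.** *Under Assumptions 1, 3, 4 and 5, $T_n(\underline h)=O_p(1)$.*

The two laws may be discrete, continuous or mixed, and need no moments. The errors may depend on the regressors in any way. HN additionally require that, with probability tending to one, no $\underline h$ observations are fitted exactly. That condition, their Assumption 7(ii), is not needed here.

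To interpret Assumption 5, define

$$\rho_1=\sup_{\delta\in\Delta}\{\lambda_\circ p_{good,\delta}+1-\lambda_\circ\},\qquad
\rho_2=\sup_{\delta\in\Delta}\{\lambda_\circ p_{good,\delta}+(1-\lambda_\circ)(1-p_{out,\delta})\}. \tag{1}$$

Assumption 5 is the inequality $\rho_2<\underline\lambda$. A fit that escapes along $\delta$ can match good observations on the hyperplane $x'\delta=0$ and outliers off it. The assumption says that these are too few to fill the retained sample. If nothing is known about the outlier errors, every outlier must be counted, which leads to $\rho_1$. The resulting statement is the i.i.d. case of the boundedness claim in HN's Proposition 3.2.

**Proposition 3.1.** *Under Assumptions 1 and 3, if $\rho_1<\underline\lambda$ then $T_n(\underline h)=O_p(1)$.*

The difficulty in proving these results is that the estimation error $v$ need not escape along one direction, since its components can diverge at different rates. Lemma A.2 deals with this on a finite set of vectors $x$. It gives a constant $L$ such that, for every $v$ and $c>0$, some $\delta$ satisfies

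$$\{|x'v|\le c\}\ \subseteq\ \{x'\delta=0\}\ \subseteq\ \{|x'v|\le Lc\}$$

on that set. The first inclusion controls the good observations and the second controls the outliers. Adding the columns of $R$ to the set makes the second inclusion control the subcoefficient too. Applied to the observed sample, the lemma would give a constant depending on $n$. We therefore apply it to fixed finite approximations of $P_{good}$ and $P_{out}$.

### 3.4 The role of the subcoefficient

The displayed conclusions of HN's Theorems 2 and 3 have $\hat\beta_\zeta$ in place of $R'\hat\beta_\zeta$. The two versions agree for $R=I_p$. For general $R$ the omission is a misprint: HN's discussion and proofs concern $R'\hat\beta_\zeta$, and the full vector can be unbounded.

**Example 3.1** (A dummy for the outliers)**.** Take $\beta=0$, $\sigma=1$, $\underline\lambda=\lambda_\circ=3/4$ and $R=(1,0)'$. Good observations have $x_i=(1,0)'$ and independent standard normal errors. Outliers have $x_j=(0,1)'$ and $\varepsilon_j=n$. Then $F^R_{n\zeta_\circ}(a)=0$ for $a<1$ and $p_{good,\delta}=0$ on $\Delta$, so Assumptions 1–5 hold. For large $n$, every $h_\circ$-set contains two good observations, so almost surely there is no exact fit.

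The set $\zeta_\circ$ is improved by exchanging an observation with non-zero residual for an outlier. Every optimal set thus contains an outlier, and the second coordinate of every LTS estimator equals $n$.

## 4 A data-driven initial h

HN's Algorithms 1 and 2 select the lower end of the range of $h$ from the data. The user supplies a number $\epsilon>0$, a lower bound $\underline\lambda_\circ$ for $\lambda_\circ$, and lower bounds $b_{out,\delta}\in[0,1]$ for $p_{out,\delta}$. With $\hat p_{full,\delta}=n^{-1}\#\{i\le n:x_i'\delta=0\}$, Algorithm $k=1,2$ computes

$$\hat\lambda^{(k)}=\sup_{\delta\in\Delta}\big[\hat p_{full,\delta}+(1-\underline\lambda_\circ)\max\{1-k\,b_{out,\delta},0\}\big]$$

and returns $\hat h^{(k)}=\lfloor n\max\{\hat\lambda^{(k)}+\epsilon,\,1-\underline\lambda_\circ\}\rfloor$.

**Theorem 3** (HN, Theorems 4 and 5)**.** *Let Assumptions 1 and 3 hold, with $\underline\lambda_\circ\le\lambda_\circ$ and $b_{out,\delta}\le p_{out,\delta}$ for all $\delta\in\Delta$. Then $T_n(\hat h^{(1)})=O_p(1)$. If Assumption 4 holds as well, then $T_n(\hat h^{(2)})=O_p(1)$.*

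The conclusion is informative only when $\hat h^{(k)}\le h_\circ$. HN's further restrictions on $\underline\lambda_\circ$ address this point and are not needed for the bound itself.

## 5 Conclusion

Under a strip condition, HN's bound follows from counting small residuals. Under their hyperplane conditions with regressors that are i.i.d. within groups, one more step is needed, and it can be carried out on a fixed finite set. Uniqueness of the estimator plays no part, which is why exact fits need not be excluded.

## Appendix

## A Proofs

The proof of the main theorem consists of Lemma A.1 and Section A.2.

### A.1 Proof of Theorem 1

For $v\in\mathbb R^p$ and $c>0$, define

$$N_{good}=\#\{i\in\zeta_\circ:|x_i'v|\le c\},\qquad N_{out}=\#\{j\notin\zeta_\circ:|x_j'v|\ge|\varepsilon_j|-c\}.$$

**Lemma A.1.** *Let $c,\eta>0$ and $S_n\le\eta nc^2/8$. Then every $v\in\mathcal V_n(\underline h)$ satisfies*

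$$(\underline\lambda-\eta)n-1\le N_{good}+N_{out}.$$

*Proof.* Let $v$ arise from $\zeta\in\mathcal M_h$. Since $h\le h_\circ$, one candidate in the LTS problem is the true $\beta$ together with any $h$ good observations. Hence

$$\sum_{i\in\zeta}(\varepsilon_i-x_i'v)^2\le S_n.$$

Delete from $\zeta$ the indices with $|\varepsilon_i-x_i'v|>c/2$, and then the good indices with $|\varepsilon_i|>c/2$. Each step removes at most $4S_n/c^2\le\eta n/2$ indices, so at least $h-\eta n\ge(\underline\lambda-\eta)n-1$ remain. By the triangle inequality, each remaining good index is counted in $N_{good}$ and each remaining outlier in $N_{out}$. □

*Proof of Theorem 1.* Let $\eta=(\underline\lambda+\lambda_\circ-1-\xi)/2$ and $\alpha>0$. By Assumptions 1 and 2, there are $a,c>0$ such that, for large $n$, the inequalities $S_n\le\eta nc^2/8$ and $\lambda_\circ F^R_{n\zeta_\circ}(a)\le\xi$ hold together with probability at least $1-\alpha$.

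On that event, suppose some $v\in\mathcal V_n(\underline h)$ has $|R'v|>c/a$. Then $\delta=v/|v|$ lies in $\Delta$, and $|x_i'v|\le c$ implies $|x_i'\delta|\le a|R'\delta|$. Thus $N_{good}\le h_\circ F^R_{n\zeta_\circ}(a)\le\xi n$. As $N_{out}\le n-h_\circ$, Lemma A.1 gives

$$(\underline\lambda-\eta)n-1\le\xi n+(1-\lambda_\circ)n+1,$$

that is, $\eta n\le2$. For large $n$, therefore, $P\{T_n(\underline h)\le c/a\}\ge1-\alpha$. □

### A.2 Proof of Theorem 2

**Lemma A.2.** *For every finite set $\mathcal X\subset\mathbb R^p$ there is a constant $L\ge1$ with the following property. For all $v\in\mathbb R^p$ and $c>0$ there is a vector $\delta\in\mathbb R^p$, possibly zero, such that*

$$|x'v|\le c\ \Longrightarrow\ x'\delta=0\ \Longrightarrow\ |x'v|\le Lc\qquad\text{for all }x\in\mathcal X. \tag{2}$$

*Proof.* For each $A\subseteq\mathcal X$ and each $x\in\mathcal X\cap\operatorname{span}(A)$, fix a representation $x=\sum_{z\in A}t_zz$, where $\operatorname{span}(\varnothing)=\{0\}$. There are finitely many pairs $(A,x)$, so some $L\ge1$ bounds all the sums $\sum_{z\in A}|t_z|$.

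Given $v$ and $c$, let $A=\{z\in\mathcal X:|z'v|\le c\}$ and $W=\operatorname{span}(A)$. For each $x\in\mathcal X\setminus W$, the set $\{\delta\in W^\perp:x'\delta=0\}$ is a proper subspace of $W^\perp$. Finitely many proper subspaces cannot cover a real vector space, so we can pick $\delta\in W^\perp$ outside all of them. For $x\in\mathcal X$, we then have $x'\delta=0$ if and only if $x\in W$.

The first implication follows from $A\subseteq W$. The second follows because $|x'v|\le\sum_{z\in A}|t_z||z'v|\le Lc$ for $x\in\mathcal X\cap W$. □

We use the Glivenko–Cantelli theorem for half-spaces (Vapnik and Chervonenkis, 1971; Pollard, 1984, Chapter II): *if $Q_m$ is the empirical measure of $m$ i.i.d. draws from any law $Q$ on $\mathbb R^p$, then $\sup_H|Q_m(H)-Q(H)|\to0$ almost surely, where $H$ ranges over the closed half-spaces.*

Abbreviate $\{x:|x'v|\le c\}$ to $\{|x'v|\le c\}$, and put

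$$d(Q,\tilde Q)=\sup_{v\in\mathbb R^p,\ c\ge0}\big|Q\{|x'v|\le c\}-\tilde Q\{|x'v|\le c\}\big|.$$

Hyperplanes are included through $c=0$. For $v\ne0$, the complement of $\{|x'v|\le c\}$ is a disjoint union of two open half-spaces. Hence $d(Q_m,Q)\to0$ almost surely. This has two consequences for $g\in\{good,out\}$.

(a) For every $\eta>0$ there is a non-random, finitely supported law $Q_g$ with $d(Q_g,P_g)\le\eta$. Take one realisation along which the convergence holds, and one large $m$.

(b) Under Assumption 3, the empirical law $\hat P_g$ of the regressors in group $g$ satisfies $d(\hat P_g,P_g)=o_p(1)$. If $\lambda_\circ=1$ there are no outliers, and we set $\hat P_{out}=P_{out}$.

*Proof of Theorem 2.*

*1. Constants.* Let $\eta=(\underline\lambda-\rho_2)/5$, which is positive by Assumption 5. Fix $Q_{good}$ and $Q_{out}$ as in (a). Let $\mathcal X$ consist of their support points and the $s$ columns of $R$, and take $L$ from Lemma A.2. This constant depends neither on $n$ nor on the data.

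*2. The events $\Omega_n$.* Let $\alpha>0$. By Assumption 1, choose $c>0$ with $P(S_n\le\eta nc^2/8)\ge1-\alpha/2$ for large $n$. Let $\Omega_n$ be the event that

$$S_n\le\eta nc^2/8,\qquad \min_{j\notin\zeta_\circ}|\varepsilon_j|>(L+1)c,\qquad d(\hat P_g,Q_g)\le2\eta\ \text{ for both }g.$$

By Assumption 4, (a) and (b), we have $P(\Omega_n)\ge1-\alpha$ for large $n$.

*3. Counting on $\Omega_n$.* Suppose some $v\in\mathcal V_n(\underline h)$ has $|R'v|>\sqrt s\,Lc$, and take $\delta$ satisfying (2). Some column $r$ of $R$ has $|r'v|>Lc$, so $r'\delta\ne0$ by (2). After rescaling, $\delta\in\Delta$.

Both $Q_{good}$ and $Q_{out}$ are supported on $\mathcal X$, so the two implications in (2) give, respectively,

$$\hat P_{good}\{|x'v|\le c\}\le Q_{good}\{|x'v|\le c\}+2\eta\le Q_{good}\{x'\delta=0\}+2\eta\le p_{good,\delta}+3\eta, \tag{3}$$

$$\hat P_{out}\{|x'v|>Lc\}\le Q_{out}\{|x'v|>Lc\}+2\eta\le Q_{out}\{x'\delta\ne0\}+2\eta\le1-p_{out,\delta}+3\eta. \tag{4}$$

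Every outlier counted in $N_{out}$ has $|x_j'v|\ge|\varepsilon_j|-c>Lc$. Lemma A.1, (3) and (4) now yield

$$(\underline\lambda-\eta)n-1\le h_\circ\,p_{good,\delta}+(n-h_\circ)(1-p_{out,\delta})+3\eta n\le\rho_2n+1+3\eta n,$$

where the last step uses (1), $h_\circ\le\lambda_\circ n$ and $n-h_\circ\le(1-\lambda_\circ)n+1$. Since $\underline\lambda-\rho_2=5\eta$, this says $\eta n\le2$. For $n>2/\eta$ no such $v$ exists, and $T_n(\underline h)\le\sqrt s\,Lc$ on $\Omega_n$. □

### A.3 Proof of Proposition 3.1

Follow the proof of Theorem 2 with $\eta=(\underline\lambda-\rho_1)/5$, leaving the condition on the outlier errors out of $\Omega_n$. Keep (3), and use $N_{out}\le n-h_\circ$ in place of (4). Lemma A.1 gives

$$(\underline\lambda-\eta)n-1\le h_\circ\,p_{good,\delta}+(n-h_\circ)+3\eta n\le\rho_1n+1+3\eta n,$$

which again forces $\eta n\le2$. □

### A.4 Proof of Theorem 3

Let $p_{full,\delta}=\lambda_\circ p_{good,\delta}+(1-\lambda_\circ)p_{out,\delta}$. For $k=1,2$, definition (1) reads

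$$\rho_k=\sup_{\delta\in\Delta}\{p_{full,\delta}+(1-\lambda_\circ)(1-k\,p_{out,\delta})\}.$$

By (b) and $h_\circ/n\to\lambda_\circ$, we have $\sup_{\delta\in\Delta}|\hat p_{full,\delta}-p_{full,\delta}|=o_p(1)$. The assumed lower bounds give

$$(1-\lambda_\circ)(1-k\,p_{out,\delta})\le(1-\underline\lambda_\circ)\max\{1-k\,b_{out,\delta},0\}.$$

Hence $\hat\lambda^{(k)}\ge\rho_k-o_p(1)$. Take $\underline\lambda=\rho_k+\epsilon/2$. With probability tending to one, $\hat h^{(k)}\ge\underline h$ and so $T_n(\hat h^{(k)})\le T_n(\underline h)$. The right-hand side is $O_p(1)$ by Proposition 3.1 for $k=1$, and by Theorem 2 for $k=2$. □
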